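# A SHARP TRADE-OFF BETWEEN IMPUTATION ERROR AND FALSE EDGES IN GAUSSIAN STAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation algorithms are often judged both by their error and by the graph that is learned from their output. We determine how far the two criteria can be improved together in a Gaussian star network with unit parameters and $k$ leaves, in which only the centre is missing, completely at random. Suppose the mean squared error of an imputer is at most $\kappa$ times the optimum, where $1\le\kappa<2$. At any fixed missing rate, and as the sample size tends to infinity, Greedy Equivalence Search with the Gaussian BIC score then returns at least $\Psi(\kappa)k^2/2-O(k)$ false edges, where

$$\Psi(\kappa)=1-\max\left\{\frac{2(\kappa-1)}{\kappa^2},\ \frac{16(\kappa-1)^2}{\kappa^4}\right\}.$$

The bound holds for every imputer, and an explicit linear imputer attains it up to $O(k)$. The F1 score is therefore $O(1/k)$ for every fixed $\kappa<2$, whereas $\kappa=2$ permits exact recovery. For arbitrary Gaussian networks with one variable missing completely at random, we also characterise the variables for which exact recovery costs the full factor of two in the worst case.

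## 1 Introduction

Incomplete data are commonly imputed first and analysed afterwards. When the analysis is causal structure learning, the imputed values should be close to the true values, and they should also lead to the correct graph.

Liu & Constantinou (2023) pursue both aims. Their Markov Blanket MissForest (MBMF) algorithm discovers the Markov blanket of each partially observed variable and uses it as the feature set of MissForest (Stekhoven & Bühlmann, 2012). They evaluate it by Root Mean Squared Error (RMSE) and by the F1 score of the graph that Greedy Equivalence Search (GES; Chickering, 2002) learns from the imputed data. MBMF improves both scores in most of their experiments. This raises the question of how far better feature selection or better regression could improve the two together.

It is well known that accurate predictions can be poor imputations, because they have too little variance. Recent discussions include Näf et al. (2024), van Buuren (2026) and Seo et al. (2027). Drawing from the conditional distribution restores the data distribution at twice the optimal Mean Squared Error (MSE). Blau & Michaeli (2018) studied this factor of two in image restoration, and Freirich et al. (2021) derived the trade-off between MSE and Wasserstein distance from the true distribution. These results do not constrain the learned graph, since a distorted distribution may still have a sparse graph, or even the correct one.

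Closer to our question, Vo et al. (2024) observed empirically that better imputation need not give better causal discovery. Robinson & Lall (2026, Proposition 1) proved that consistent independence tests reject once imputation has induced a spurious dependence. To our knowledge, no earlier result shows how many such dependences every imputer of a given accuracy must create.

In this paper, we answer that question to leading order for a Gaussian star whose centre is Missing Completely At Random (MCAR). The lower bound allows the imputer to know the true network and to distort the data in whichever way helps GES most. The optimal curve does not depend on the missing rate, and it has two branches, attained by two different graphs. We then consider arbitrary Gaussian networks with one MCAR variable. The worst-case cost of exact recovery is a factor of two in MSE unless the variable is *removable* in the sense of Mokhtarian et al. (2020).

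## 2 Preliminaries

### 2.1 Gaussian Bayesian networks

A positive definite covariance matrix is **Markov** to a Directed Acyclic Graph (DAG) if every d-separation in the DAG gives a vanishing partial correlation. It is **faithful** to the DAG if, in addition, no other partial correlation vanishes. Conditional variances and covariances always refer to residuals of linear regression.

We run GES with the Gaussian BIC score. Adding a parent to a node changes this score by

$$-\tfrac N2\log(1-\hat r^2)-\tfrac12\log N, \tag{1}$$

where $N$ is the sample size and $\hat r$ is the sample partial correlation of the two nodes given the existing parents. The forward phase of GES stops when no edge addition improves the score. The backward phase then deletes edges while the score improves.

### 2.2 Missingness and imputation

We make two assumptions throughout.

**Assumption 1.** *The $N$ rows are independent draws of a centred Gaussian vector $(X,\boldsymbol V)$ with positive definite covariance $\Sigma$.*

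**Assumption 2.** *The variables $\boldsymbol V$ are fully observed. Each value of $X$ is missing with probability $\alpha\in(0,1)$, independently of everything else.*

An **imputer** is any rule that fills the missing cells and leaves the other cells unchanged. It may use the whole observed data set, independent randomness, and the true $\Sigma$ and $\alpha$. We write $\hat X$ for the completed column, $\mathrm{MSE}_N$ for its average squared error over the missing cells, and $\hat{\mathcal G}_N$ for the output of GES on the completed data.

Let $m=\mathbb E[X\mid\boldsymbol V]$ and $\delta=\operatorname{Var}(X\mid\boldsymbol V)$. The function $m$ depends only on the Markov blanket of $X$, and imputing it gives the optimal limiting MSE $\delta$. All limits are taken as $N\to\infty$ with the network fixed.

## 3 Imputation error against structural accuracy

The **star network** with $k\ge2$ leaves is

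$$V_j=X+\varepsilon_j,\qquad j=1,\dots,k,$$

where $X,\varepsilon_1,\dots,\varepsilon_k$ are independent standard normal variables. The leaves form the Markov blanket of $X$, and any edge between two leaves is false. With $K=k+1$, we have $m=\sum_jV_j/K$ and $\delta=1/K$. For $1\le\kappa\le2$, define

$$\nu=\frac{4(\kappa-1)}{\kappa^2},\qquad f(x)=\max\{x^2,\,x/2\},\qquad \Psi(\kappa)=1-f(\nu).$$

**Proposition 1.** *Given Assumptions 1 and 2, consider the star network and let $1\le\kappa<2$. For every imputer, the probability that $\mathrm{MSE}_N\le\kappa\delta$ and that $\hat{\mathcal G}_N$ has fewer than*

$$\Psi(\kappa)\frac{k^2}{2}-\frac{8k}{\alpha}$$

*edges between leaves tends to zero.*

Appendix A contains the proof. An accurate imputer must inflate the average correlation between the centre and the leaves, and each absent edge imposes an equation on the individual inflations. The main step bounds how many of these equations can hold together, over all DAGs and all variable orders.

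The bound is attained by Algorithm 1, which spends its error allowance on one contrast between two groups of leaves. For $\kappa\ge4-2\sqrt2$, that is $\nu\ge1/2$, it removes the edges inside one group. For smaller $\kappa$, it removes the edges between the groups.

**Algorithm 1** Contrast imputation for the star network

```
Input   number of leaves k, missing rate α, allowance κ in [1,2)
Output  a linear imputation rule for X
if ν ≥ 1/2 then B ← any ⌊νk⌋ leaves else B ← any ⌊(1 − 1/κ)k⌋ leaves
if B is empty then return m
A ← the other leaves;   ρ ← √(|A|/|B|);   σ ← α/√(kK)
U ← (Σ_{j∈A} V_j/ρ − Σ_{j∈B} ρV_j)/√k
c_A(λ) ← 1 + σλ/ρ;   c_B(λ) ← 1 − σλρ;   t(λ) ← √(1 − α(1 − λ²)/K)
if ν ≥ 1/2 then find λ in [0, √(κ−1)] with c_B = t
           else find λ in [0, √(κ−1)] with c_A c_B = t²
return m + λU/√K
```

**Proposition 2.** *In the setting of Proposition 1, Algorithm 1 is well defined and its MSE converges in probability to at most $\kappa\delta$. With probability tending to one, $\hat{\mathcal G}_N$ has at most $\Psi(\kappa)k^2/2+2k$ edges in total.*

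The proof is given in Appendix B.

We next consider arbitrary DAGs. Following Mokhtarian et al. (2020), $X$ is **removable** in $\mathcal G$ if $\mathcal G$ and $\mathcal G-X$ have the same d-separations among the remaining variables. For example, a node without children is removable.

**Proposition 3.** *Given Assumptions 1 and 2, let $\mathcal G$ be a DAG over $(X,\boldsymbol V)$.*

1. *Suppose $X$ is removable and $\Sigma$ is faithful to $\mathcal G$. For all but finitely many $\alpha$, imputing $m$ makes GES return the equivalence class of $\mathcal G$ with probability tending to one.*
2. *Suppose $X$ is not removable. For every $\alpha\in(0,1)$ and $1\le\kappa<2$, some $\Sigma$ faithful to $\mathcal G$ has the following property. For every imputer, the probability that $\mathrm{MSE}_N\le\kappa\delta$ and that GES returns the equivalence class of $\mathcal G$ tends to zero.*

The proof is given in Appendix C.

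## 4 Implications for the evaluation process

Table 1 evaluates the curve on the RMSE scale.

| RMSE relative to the optimum | 1 | 1.05 | 1.10 | 1.20 | 1.30 | $\sqrt2$ |
|---|---|---|---|---|---|---|
| Fraction $\Psi$ of leaf pairs joined | 1 | .831 | .671 | .280 | .066 | 0 |

Table 1: The smallest attainable density of false edges in the star network, as $N\to\infty$ and then $k\to\infty$.

Liu & Constantinou (2023) score graphs by $F1=2TP/(2TP+FP+FN)$, which counts true positive, false positive and false negative edges. In the star, $TP\le k$. For $k\ge32/(\alpha\Psi(\kappa))$, Proposition 1 shows that, outside an event of vanishing probability,

$$\mathrm{MSE}_N\le\kappa\delta\quad\Longrightarrow\quad F1\le\frac{8}{\Psi(\kappa)\,k}.$$

On the other hand, drawing each missing value from $\mathcal N(m,\delta)$ reproduces the true distribution, so it has limiting MSE $2\delta$ and limiting F1 score 1. As $k$ grows, the best attainable F1 score therefore jumps from 0 to 1 at an RMSE ratio of $\sqrt2$. No change to the feature selection or the regression model of MBMF can avoid this.

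These are large-sample statements. Imputing $m$ creates partial correlations of order $1/k$, which a small sample may not reveal. Our results therefore do not contradict the experiments of Liu & Constantinou (2023), whose structure learning study uses at most 3000 rows.

## 5 Conclusion

For the Gaussian star with an MCAR centre, we determined the smallest number of false edges that GES must return in large samples at each level of imputation error, up to a term linear in $k$. For general Gaussian networks with one MCAR variable, removability decides whether accuracy and exact recovery conflict in the worst case. The corresponding curves for several partially observed variables, for categorical data and for finite samples remain open.

## A Proof of Proposition 1

Throughout the appendices, $\eta=2-\kappa$, so that $1-\nu=\eta^2/\kappa^2$.

### A.1 Reduction to covariance matrices

This subsection applies to any $\Sigma$. Let $\Delta=\hat X-m$. Call a covariance matrix $\Gamma$ for $(\hat X,\boldsymbol V)$ **admissible** if it agrees with $\Sigma$ on $\boldsymbol V$, satisfies $\Gamma\succeq(1-\alpha)\Sigma$, and gives

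$$\operatorname{Var}\Delta\le(1-\alpha\eta)\delta,\qquad \operatorname{Cov}(\Delta,U)^2\le\alpha^2(\kappa-1)\,\delta\operatorname{Var}U \tag{2}$$

for every linear combination $U$ of $\boldsymbol V$.

**Lemma 1.** *For every imputer, the probability that $\mathrm{MSE}_N\le\kappa\delta$ and that no admissible matrix is Markov to $\hat{\mathcal G}_N$ tends to zero.*

*Proof.* Let $\langle\cdot\rangle$ denote the average over incomplete rows, and let $q=\langle\Delta^2\rangle^{1/2}$. Given the observed data and the imputer's randomness, the values of $X-m$ in these rows are independent $\mathcal N(0,\delta)$. Hence, for some sequence $\epsilon_N\to0$, the following hold with probability tending to one:

- $|\langle\Delta(X-m)\rangle|\le\epsilon_Nq$;
- the fraction of incomplete rows is within $\epsilon_N$ of $\alpha$;
- in both the complete and the incomplete rows, the first two sample moments of $(X,\boldsymbol V)$ are within $\epsilon_N$ of their true values.

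Suppose the lemma fails. For infinitely many $N$, choose an outcome that has these properties and lies in the event of the lemma. Along this sequence,

$$\kappa\delta\ge\mathrm{MSE}_N\ge q^2-2\epsilon_Nq+\delta-o(1),$$

so $\limsup q^2\le(\kappa-1)\delta$. The sample covariance matrices of the completed data are therefore bounded, and we pass to a subsequence on which they converge to some $\Gamma$.

The complete rows alone give $\Gamma\succeq(1-\alpha)\Sigma$. In those rows, $\Delta=X-m$ has limiting second moment $\delta$ and is asymptotically orthogonal to $\boldsymbol V$. In the other rows, its second moment is $q^2$. This gives the first inequality in (2), and Cauchy–Schwarz on the incomplete rows gives the second. Thus $\Gamma$ is admissible.

On a further subsequence, the forward phase ends at the class of a fixed DAG $\mathcal H'$, and the output is the class of a fixed DAG $\mathcal H$. If $\Gamma$ were not Markov to $\mathcal H'$, some node would have nonzero partial correlation with a non-descendant given its parents. By (1), adding that edge would improve the score for large $N$. So $\Gamma$ is Markov to $\mathcal H'$.

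Up to a common constant, the score of any DAG divided by $N$ converges to

$$-\tfrac12\sum_Y\log\operatorname{Var}_\Gamma(Y\mid Pa(Y))\le-\tfrac12\log\det\Gamma,$$

with equality exactly when $\Gamma$ is Markov to the DAG. Since $\mathcal H$ scores at least as well as $\mathcal H'$, the matrix $\Gamma$ is Markov to $\mathcal H$. This contradicts the choice of outcomes. ∎

### A.2 The equation of an absent edge

Now let $\Gamma$ be any positive definite covariance matrix for $(\hat X,\boldsymbol V)$ with $\operatorname{Cov}\boldsymbol V=I+\mathbf 1\mathbf 1^\top$, as in the star. Define

$$u_j=\frac{\operatorname{Cov}(\hat X,V_j)}{\sqrt{\operatorname{Var}\hat X}},\qquad w_j=u_j-1.$$

Thus $w_j$ is the relative inflation of the correlation between the centre and leaf $j$. Add a dummy index $0$ with $w_0=0$. For a set $S$ with $0\in S\subseteq\{0,\dots,k\}$, write $s=|S|$, $a_S=\sum_Sw_i$, $b_S=\sum_Sw_i^2$ and $D_S=(1-a_S)^2-sb_S$. Let

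$$F_S(x,y)=x+y+\sum_{i\in S}(w_i-x)(w_i-y)=(1-a_S)(x+y)+sxy+b_S. \tag{3}$$

Expanding the product shows that

$$sF_S(x,y)=(1-a_S+sx)(1-a_S+sy)-D_S. \tag{4}$$

**Lemma 2.** *We have $D_S>0$ and $a_S<1/2$. Among the variables $\hat X$ and $V_i$, $i\in S\setminus\{0\}$:*

1. *$V_j$ and $V_l$ are uncorrelated given the others if and only if $F_S(w_j,w_l)=0$;*
2. *$\hat X$ and $V_j$ are uncorrelated given the others if and only if $1-a_S+sw_j=0$.*

*Two leaves are never uncorrelated given only other leaves.*

*Proof.* Restrict all vectors to $S\setminus\{0\}$. The covariance of these leaves given $\hat X$ is

$$\Omega=I+\mathbf 1\mathbf 1^\top-uu^\top=I+MCM^\top,\qquad M=[\mathbf 1\ \ w],\qquad C=-\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$

Here $\det C=-1$ and

$$C^{-1}+M^\top M=\begin{pmatrix}s&a_S-1\\a_S-1&b_S\end{pmatrix}.$$

The matrix determinant lemma gives $D_S=\det\Omega>0$. Since $sb_S\ge a_S^2$, it follows that $a_S<1/2$. The Woodbury identity gives $(\Omega^{-1})_{jl}=F_S(w_j,w_l)/D_S$ for $j\ne l$, which proves statement 1.

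The matrix $(I+\mathbf 1\mathbf 1^\top)^{-1}=I-\mathbf 1\mathbf 1^\top/s$ has no zero off-diagonal entry, which proves the last claim. Applying it to $u$ gives the regression coefficients $(1-a_S+sw_j)/s$ of the standardised $\hat X$, which proves statement 2. ∎

Suppose $\Gamma$ is Markov to a DAG $\mathcal H$. Fix a topological order, number the leaves in that order, and put $S_j=\{0,\dots,j\}$. Call a non-adjacent pair of leaves a **gap**. If $l<j$ form a gap, then $V_j$ and $V_l$ are uncorrelated given the other predecessors of $V_j$. By Lemma 2, these predecessors include $\hat X$, and

$$F_{S_j}(w_j,w_l)=0. \tag{5}$$

Partition $\{0,\dots,k\}$ into $P=\{i:w_i>0\}$ and $L=\{i:w_i\le0\}$.

**Lemma 3.**

1. *No gap lies inside $P$.*
2. *No triangle of gaps has a vertex in $P$.*
3. *For $n\ge0$, let $J(n)$ be the set of $j\in P$ that form a gap with some $l\in L$ satisfying $|w_l|\le n$. Then*

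$$\sum_{j\in J(n)}w_j^2\le|P|\,n^2+\sum_{l\in L}(n^2-w_l^2)_+ .$$

*Proof.* Statement 1 holds because $F_S(x,y)>0$ for $x,y>0$, by (3).

For statement 2, let $i<l<j$ form a triangle of gaps and let $S=S_j$. By (4), $F_S(w_j,\cdot)$ has at most one root. So $w_i$ and $w_l$ have a common value $x$, and $x\le0$ by statement 1. The first expression in (3) gives $F_S(x,x)\ge F_{S_l}(x,x)=0$, that is, $(1-a_S+sx)^2\ge D_S$. Together with $F_S(w_j,x)=0$ and (4), this yields

$$|1-a_S+sw_j|\le\sqrt{D_S}\le1-a_S.$$

Hence $w_j\le0$ as well.

For statement 3, let $J'=\{j\in J(n):w_j>n\}$. The claim is immediate if $J'$ is empty. Otherwise, choose for each $j\in J'$ a gap witnessing $j\in J(n)$. Let $t$ be the largest index in any chosen gap, and put $S=S_t\supseteq J'$. A chosen gap containing $t$ has values $x$ and $-y$ with $x>n\ge y\ge0$. By (4) and (5), $1-a_S-sy>0$. Moreover,

$$0=F_S(x,-y)=(x-y)(1-a_S-sy)+b_S-sy^2.$$

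Thus $b_S\le sn^2$, which implies

$$\sum_{j\in J'}(w_j^2-n^2)\le\sum_{i=0}^k(n^2-w_i^2)_+ .$$

Add $\sum_{j\in J(n)}\min\{w_j^2,n^2\}$ to both sides. Each element of $P$ then contributes at most $n^2$ to the right side, and the claim follows. ∎

### A.3 Counting the gaps

Write $a=\sum_{i=0}^kw_i$ and $b=\sum_{i=0}^kw_i^2$. To first order, (5) says $w_j+w_l=0$. Counting such pairs under a moment constraint is related to the problem of Hoeffding & Shrikhande (1955). Lemma 3 lets us handle the exact equation, which depends on the order. Our use of the maximum degree below follows a standard proof of Mantel's theorem.

**Lemma 4.** *Suppose $a>0$ and let $\nu_0=1-a^2/(Kb)$. The number $g$ of gaps is at most $f(\nu_0)K^2/2$.*

*Proof.* Put $h_i=(a/b)w_i$. The inequality in Lemma 3 is homogeneous, so it also holds for $h$. We have

$$Q:=\sum_{i=0}^k(1-h_i)^2=K\nu_0.$$

Let $p=|P|\ge1$ and $\ell=|L|$, so that $p+\ell=K$ and $Q\ge\ell$. For $j\in P$, let $d_j\le\ell$ be the number of gaps containing $j$. Put $e=\sum_Pd_j$ and $z=\max_Pd_j$.

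By Lemma 3, the $z$ partners of a maximising vertex lie in $L$ and have no gaps among themselves. Hence

$$2g\le2e+\ell(\ell-1)-z(z-1)\le 2e+\ell^2-z^2. \tag{6}$$

We next show that

$$KQ\ge K\ell+3e-z^2. \tag{7}$$

Rank the values $|h_l|$, $l\in L$, as $n_1\ge\dots\ge n_\ell$, and set $n_{\ell+1}=0$. For $j\in P$, let $\tau_j$ be the largest rank of a partner of $j$, or $0$ if there is none. Then $d_j\le\tau_j\le\ell$. For $1\le r\le\ell$, Lemma 3 with $n=n_r$ gives

$$\sum_{j:\tau_j\ge r}h_j^2\le pn_r^2+\sum_{t=r+1}^{\ell}(n_r^2-n_t^2)=\sum_{t=r}^{\ell}(K-t)(n_t^2-n_{t+1}^2).$$

For fixed $r$, the function $t\mapsto\mathbb 1\{t\ge r\}/(K-t)$ is nonnegative and nondecreasing on $\{1,\dots,\ell\}$. It is therefore a nonnegative combination of the functions $\mathbb 1\{t\ge r'\}$. The same combination of the displayed inequalities gives

$$\sum_{j:\tau_j\ge r}\frac{h_j^2}{K-\tau_j}\le n_r^2.$$

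Put $y_j=h_j/\sqrt{K-d_j}$. Using $d_j\le\tau_j$ and then Cauchy–Schwarz,

$$n_r^2\ge\sum_{j:d_j\ge r}y_j^2,\qquad n_r\ge\frac1{\sqrt p}\sum_{j:d_j\ge r}y_j.$$

Substitute these bounds into $Q=\sum_P(1-h_j)^2+\sum_{r=1}^{\ell}(1+n_r)^2$, and minimise each quadratic in $y_j$:

$$\begin{aligned}Q&\ge\ell+\sum_{j\in P}\left[1-2y_j\Big(\sqrt{K-d_j}-\frac{d_j}{\sqrt p}\Big)+Ky_j^2\right]\\
&\ge\ell+\frac1K\sum_{j\in P}\left[d_j+2d_j\sqrt{\frac{K-d_j}{p}}-\frac{d_j^2}{p}\right].\end{aligned}$$

Since $K-d_j\ge p$ and $\sum_Pd_j^2\le pz^2$, this proves (7).

If $\ell\ge K/3$, then (6), (7) and $Q\ge\ell$ give

$$2g-\ell^2\le\tfrac23(3e-z^2)\le\tfrac23K(Q-\ell)\le(Q+\ell)(Q-\ell).$$

So $g\le Q^2/2=\nu_0^2K^2/2$.

If $\ell<K/3$, then $p\ge2\ell\ge\ell+z$. By (6), (7) and $e\le pz$,

$$KQ-4g\ge\ell(p-\ell)-z(p-z)=(\ell-z)(p-\ell-z)\ge0.$$

So $g\le KQ/4=\nu_0K^2/4$. ∎

### A.4 Accuracy forces inflation

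**Lemma 5.** *Let $\Gamma$ be admissible for the star, and put $\epsilon=1/(\alpha K)$. If $\eta>\epsilon$, then $a>0$ and $\nu_0\le\nu+3\epsilon$.*

*Proof.* Let $\Pi$ be the projection of $\hat X$ on the span of $\boldsymbol V$. By (2),

$$\operatorname{Var}(\Pi-m)\le\frac{\alpha^2(\kappa-1)}K<\frac kK=\operatorname{Var}m.$$

Hence $\operatorname{Cov}(\hat X,m)>0$, that is, $k+a>0$. Also, the angle $\phi$ between $\Pi$ and $m$ satisfies $\sin^2\phi\le\alpha^2(\kappa-1)/k$.

The combinations of $\boldsymbol V$ orthogonal to $m$ are $v^\top\boldsymbol V$ with $v\perp\mathbf 1$, and they have variance $\|v\|^2$. The component of $\Pi$ orthogonal to $m$ therefore has variance $(b-a^2/k)\operatorname{Var}\hat X$. This variance also equals $\sin^2\phi\operatorname{Var}\Pi$, which is at most $\sin^2\phi\operatorname{Var}\hat X$. Thus

$$kb-a^2\le\alpha^2(\kappa-1). \tag{8}$$

Next, by (2),

$$\frac{k+k^2-(k+a)^2}{K^2}=\operatorname{Var}(m\mid\hat X)\le\operatorname{Var}\Delta\le\frac{1-\alpha\eta}K.$$

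So $a(2k+a)\ge K\alpha\eta-1>0$. Since $0<2k+a\le2K$, we obtain $2a\ge\alpha(\eta-\epsilon)>0$. With (8), this gives

$$\nu_1:=\frac{kb-a^2}{kb}\le\frac{4(\kappa-1)}{4(\kappa-1)+(\eta-\epsilon)^2}=\frac{\nu\kappa^2}{\kappa^2-2\eta\epsilon+\epsilon^2}.$$

Therefore $\nu_1\le\nu+2\eta\epsilon\nu_1/\kappa^2\le\nu+2\epsilon$. Finally, $\nu_0=(1+k\nu_1)/K\le\nu+3\epsilon$. ∎

To finish, let an admissible $\Gamma$ be Markov to $\mathcal H$. The function $f$ is increasing and 2-Lipschitz on $[0,1]$. If $\eta>\epsilon$, Lemmas 4 and 5 give $g\le(f(\nu)+6\epsilon)K^2/2$. If $\eta\le\epsilon$, then $1-\nu\le\epsilon$, and the same bound follows from $g\le K^2/2$. The number of edges between leaves is thus at least

$$\binom k2-f(\nu)\frac{K^2}2-\frac{3K}{\alpha}\ge\Psi(\kappa)\frac{k^2}2-\frac{8k}\alpha.$$

Lemma 1 completes the proof of Proposition 1. ∎

## B Proof of Proposition 2

Suppose first that $B$ is nonempty. The set $A$ is nonempty because $\kappa<2$. The contrast $U$ has variance one and is uncorrelated with $X$ and $m$, so the limiting MSE is $(1+\lambda^2)\delta\le\kappa\delta$. In the completed data, $\operatorname{Var}\hat X=t^2$, and $\operatorname{Cov}(\hat X,V_j)$ equals $c_A$ on $A$ and $c_B$ on $B$. Put $\lambda_0=\sqrt{\kappa-1}$. On $[0,\lambda_0]$ we have $t<1\le c_A$, and at $\lambda=0$ we have $c_A=c_B=1$.

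In each case, we show that the required root exists and identify a DAG to which the covariance of the completed data is faithful.

**Case $\nu\ge1/2$.** Since $|B|\le\nu k$, we have $\rho^2\ge(1-\nu)/\nu$, so $2\lambda_0\rho\ge\eta$. Also,

$$\sigma\Big(1-\frac{\sigma\eta}4\Big)\ge\frac\alpha K\Big(\sqrt{1+\tfrac1k}-\frac1{4k}\Big)\ge\frac\alpha K.$$

Hence $c_B(\lambda_0)\le1-\sigma\eta/2\le\sqrt{1-\alpha\eta/K}=t(\lambda_0)$, and a root exists by continuity.

At the root, $w_j=0$ on $B$ and $w_j=\omega>0$ on $A$. By (3),

$$F_S(0,0)=|S\cap A|\,\omega^2,\qquad F_S(0,\omega)=\omega,\qquad F_S(\omega,\omega)>0.$$

Also $1-a_S+sw_j>0$ for all $j$. By Lemma 2, a partial correlation vanishes exactly when both variables lie in $B$ and the conditioning set contains $\hat X$ and avoids $A$.

These are the d-separations of the DAG in which the centre points to every leaf, every leaf of $B$ points to every leaf of $A$, and $A$ is complete. This DAG has $\binom{|B|}2\ge\nu^2k^2/2-3k/2$ gaps.

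**Case $\nu<1/2$.** Since $|B|\le(1-1/\kappa)k$, we have $\rho\ge1/\lambda_0$, so $\lambda_0(\rho-1/\rho)\ge\eta$. As $\sigma\ge\alpha/K$, at $\lambda_0$ we have

$$c_Ac_B-t^2=\frac{\alpha\eta}K-\sigma\lambda_0\Big(\rho-\frac1\rho\Big)-\sigma^2\lambda_0^2\le0.$$

A root again exists. At the root, $u_j=\theta>1$ on $A$ and $u_j=1/\theta$ on $B$.

Let $\beta_S=1-|S\cap A|(\theta^2-1)$. This is positive, being the determinant of the covariance of the leaves in $S\cap A$ given $\hat X$. Rewrite (3) as

$$F_S(w_j,w_l)=u_ju_l-1+\sum_{i\in S\setminus\{0\}}(u_i-u_j)(u_i-u_l).$$

This is zero for a pair across $A$ and $B$, positive for a pair in $A$, and equal to $-(1-\theta^{-2})\beta_S<0$ for a pair in $B$. Moreover, $1-a_S+sw_j$ is positive on $A$ and equals $\beta_S/\theta>0$ on $B$.

By Lemma 2, the covariance is faithful to the DAG in which the centre points to every leaf, $A$ and $B$ are each complete, and no edge joins them. This DAG has $|A||B|\ge\nu k^2/4-k$ gaps.

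**The output of GES.** The completed rows are independent and identically distributed, with finite fourth moments. Their sample partial correlations are therefore within $O_P(N^{-1/2})$ of the population values. By (1), with probability tending to one, an edge addition raises the score when the population partial correlation is nonzero and lowers it otherwise.

This is local consistency for the Gaussian distribution with the same covariance. Under local consistency and faithfulness to a DAG, GES returns the equivalence class of that DAG (Chickering, 2002). In both cases, its number of edges is at most

$$\binom{k+1}2-f(\nu)\frac{k^2}2+\frac{3k}2=\Psi(\kappa)\frac{k^2}2+2k.$$

If $B$ is empty, the algorithm imputes $m$. The relevant lower bound on the number of gaps is then negative, so the edge bound holds for every DAG. ∎

## C Proof of Proposition 3

**Removable variables.** Imputing $m$ changes $\Sigma$ only by subtracting $\alpha\delta$ from the variance of $X$. Call the result $\Gamma$. It is Markov to $\mathcal G$ if, for every node $Z$ and every non-descendant $T\notin Pa(Z)$, the minor with rows $\{Z\}\cup Pa(Z)$ and columns $\{T\}\cup Pa(Z)$ vanishes.

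This minor is the same as in $\Sigma$ unless $X\in Pa(Z)$. In that case, it changes by a multiple of the minor with $X$ deleted from both sets. The set $Pa(Z)\setminus\{X\}$ d-separates $Z$ and $T$ in $\mathcal G-X$, and hence in $\mathcal G$ by removability. So the smaller minor vanishes, and $\Gamma$ is Markov to $\mathcal G$.

Every minor of $\Gamma$ is affine in $\alpha$. A minor that is nonzero in $\Sigma$ therefore vanishes for at most one $\alpha$. Thus $\Gamma$ is faithful to $\mathcal G$ for all but finitely many $\alpha$, and GES is consistent as in Appendix B.

**Non-removable variables.** By the removability theorem of Mokhtarian et al. (2020), a non-removable $X$ has a child $Z$ for which one of the following holds:

1. some neighbour $T\ne Z$ of $X$ is not adjacent to $Z$;
2. there are nodes $Y,T$ with $X\to Y\to Z$, $T\to Y$ and $T\notin Pa(Z)$.

In both cases $T$ and $Z$ are non-adjacent. They are d-separated by the parents of whichever comes later in a topological order. This parent set has the form $\{X\}\cup\boldsymbol S$, and $Y\in\boldsymbol S$ in case 2.

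We first construct a law that is Markov to $\mathcal G$ but need not be faithful. All variables not mentioned are independent standard normal variables.

- In case 1, take $X\sim\mathcal N(0,v)$, $T=X+\varepsilon_1$ and $Z=X+\varepsilon_2$, with independent standard normal errors. This law factorises for either direction of the edge between $T$ and $X$. Put $Y_1=T$ and $Y_2=Z$.
- In case 2, take independent $X,T\sim\mathcal N(0,\omega)$ and $Y=X-T+\xi$, with $\xi$ independent standard normal. Let $\theta=\omega/(\omega+1)$ and $Y_1=T/\theta+Y$. Then $Y_1-X$ is independent of $(X,Y)$ and has variance $1/\theta$. Let $Y_2=Z$ be $X$ plus independent Gaussian noise of the same variance. Multiply these variables by $\sqrt\theta$, and put $v=\operatorname{Var}(X\mid Y)=\omega^2/(2\omega+1)$.

In both cases, $Y_1-X$ and $Y_2-X$ are independent standard normal variables, independent of $(X,\boldsymbol S)$, and $\operatorname{Var}(X\mid\boldsymbol S)=v$. Choose the parameters so that $v\ge1/(\alpha\eta)$.

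Let $\Gamma$ be admissible, and regress $\boldsymbol S$ out of every variable. Then $\delta=v/(2v+1)$, $m=\delta(Y_1+Y_2)$ and $\operatorname{Var}m=2v\delta$. By (2), $\operatorname{Var}(m\mid\hat X)\le(1-\alpha\eta)\delta$, so

$$\operatorname{Var}(Y_1+Y_2\mid\hat X)\le(1-\alpha\eta)(2+1/v)<2-1/v.$$

The same bound shows that the squared correlation of $\hat X$ with $m$ is at least $1-1/(2v)$. The variable $Y_1-Y_2$ is orthogonal to $m$, so its squared correlation with $\hat X$ is at most $1/(2v)$. Since it has variance 2,

$$\operatorname{Var}(Y_1-Y_2\mid\hat X)\ge2-1/v.$$

The two conditional variances differ. Hence $T$ and $Z$ are correlated given $\hat X$ and $\boldsymbol S$, and no admissible matrix is Markov to $\mathcal G$.

Finally, faithful covariance matrices are dense among those Markov to $\mathcal G$ (Spirtes et al., 2000). Take faithful $\Sigma_i$ converging to the covariance just constructed. Suppose each $\Sigma_i$ had an admissible $\Gamma_i$ Markov to $\mathcal G$. The $\Gamma_i$ are bounded by (2) and satisfy $\Gamma_i\succeq(1-\alpha)\Sigma_i$. A subsequential limit would be positive definite, admissible and Markov to $\mathcal G$, which is impossible. So some faithful $\Sigma_i$ has no admissible matrix Markov to $\mathcal G$, and Lemma 1 completes the proof. ∎
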